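# Infomax for a sparse binary channel with Gaussian inputs: validity of the linear theory and a phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We maximize the mutual information (MI) between $N$ Gaussian inputs and $P$ binary outputs over all couplings and all nondecreasing transfer functions, when at most $K$ outputs are active on average. We consider large $N$ and sparse codes, $L=\ln(P/K)\to\infty$.

For $L=o(\sqrt N)$ and any fixed load $2KL/N$, the maximal MI per input is asymptotically that of the best *linear* Gaussian channel with output power $2KL$. This holds for any source covariance and any Gaussian input noise. If the input signal-to-noise ratios stay away from zero, every optimal network has the water-filling spectrum of the linear theory. The main tool is an upper bound valid for every finite network.

For noiseless inputs and $\ln N\le K=o(N)$, we find the maximal MI to leading order with no upper restriction on $P$. Of order $\sqrt N$ active outputs are necessary and sufficient to transmit an extensive information. At that scale the maximal MI has a second-order phase transition at a population size $P=e^{\Theta(\sqrt N)}$, beyond which more neurons add no information per input.

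## 1 Introduction

This work deals with the optimal design of a feedforward layer of binary neurons that encodes a Gaussian source. Turiel, Korutcheva and Parga [1], following [2, 3], studied the MI of this channel for random couplings. They compared the replica symmetric formula with a closed log-determinant expression and argued for a phase transition. For white inputs and couplings, the replica symmetric formula has since been proved [4].

One of the motivations given in [1] lies beyond any ensemble average. It is the infomax problem [5]: find the couplings and transfer functions that transmit the most information. For linear neurons with Gaussian noise and a power constraint, the answer is a water-filling formula, on which the classical predictions of receptive fields rest [6, 7, 8]. It is natural to ask whether these predictions survive when the outputs are spikes. The relevant cost is then the mean number of spikes [9].

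Much less is known in the nonlinear case.

- When a factorial code is available, it is optimal at low noise [10].
- Populations that encode a one-dimensional stimulus can be optimized exactly; see [11] and its references.
- High-dimensional populations with a spike cost have been optimized numerically [12].
- Approximations through the Fisher information [13] do not apply to threshold units, for which that quantity is infinite.

We know of no earlier exact solution, over all couplings, for an overcomplete layer with a spike constraint.

We give such a solution in the sparse limit. We first prove that any network with nondecreasing transfer functions transmits no more than an associated linear channel, up to an explicit error. For $L=o(\sqrt N)$ and finite load this bound is attained, so that the linear theory is exact. For larger populations and noiseless inputs we obtain a different formula, which has a phase transition.

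The upper bound uses three known tools: Stam's inequality [14] in the form due to Efroimovich [15, 16], Zamir's argument for Fisher information inequalities [17], and a bound on Fisher information by MI due to Barnes and Özgür [18]. Conditioning on a slightly degraded input is reminiscent of Oohama's converse for the Gaussian CEO problem [19]. The new ingredient is that monotone sparse outputs make this combination asymptotically tight, provided the degradation is adapted to the couplings. The scale of $e^{\Theta(\sqrt N)}$ half-spaces at distance $N^{1/4}$ from the origin also occurs in Nazarov's work on Gaussian perimeter [20].

Section 2 defines the model and Section 3 proves the upper bound. Section 4 solves the infomax problem, and Section 5 compares the result with [1]. Section 6 treats large populations and the phase transition. Conclusions follow in Section 7, and the longer derivations are in the Appendices.

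## 2 The model

The source $\xi\in\mathbb R^N$ is a centred Gaussian vector with nonsingular covariance $\mathbf C$. As in [3], it may be corrupted by an independent centred Gaussian noise $\nu$ of covariance $\mathbf D\succeq0$. Given $\xi+\nu$, the outputs $v_i\in\{0,1\}$ are independent. Output $i$ fires, that is $v_i=1$, with probability $f_i(J_i\cdot(\xi+\nu))$.

The couplings $J_i$ are arbitrary. Throughout the paper, each $f_i:\mathbb R\to[0,1]$ is **nondecreasing**. This includes deterministic units with any threshold and sigmoids with any threshold and gain. We write $I=I(\xi;v)$, in nats.

It is convenient to whiten the input. Put
$$x=(\mathbf C+\mathbf D)^{-1/2}(\xi+\nu),\qquad \Sigma=(\mathbf C+\mathbf D)^{-1/2}\,\mathbf D\,(\mathbf C+\mathbf D)^{-1/2},\qquad \Xi=(\mathrm{Id}-\Sigma)^{1/2}.$$
The eigenvalues $\sigma_j\in[0,1)$ of $\Sigma$ are the noise fractions of the input modes. We have $x=\Xi\,\xi_0+\Sigma^{1/2}\nu_0$, where $\xi_0,\nu_0$ are independent standard Gaussian vectors and $\xi_0$ is an invertible linear image of $\xi$.

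Absorbing a scale factor into $f_i$, we take the local fields to be $h_i=u_i\cdot x$, where $u_i$ is the unit vector along $(\mathbf C+\mathbf D)^{1/2}J_i$. Define
$$r_i=\mathbb E f_i(h_i),\qquad \kappa_i=\mathbb E\,h_i^2f_i(h_i),\qquad B=\sum_i\kappa_i\,u_iu_i^{t}. \tag{1}$$

A network is *admissible* if it has at most $P$ outputs and $\sum_i r_i\le K$, where $0<K\le P$. We denote by $I^*$ the supremum of $I$ over admissible networks, and put $L=\ln(P/K)$. Since $h^2f\le 2Lf+(h^2-2L)_+$ and $\mathbb P(h^2>u)\le e^{-u/2}$, every admissible network satisfies
$$\operatorname{Tr}B\le 2K(L+1). \tag{2}$$

The linear channel associated with the network has output $B^{1/2}x$ plus standard Gaussian noise. Its output signal power is $\operatorname{Tr}B$, and its MI with the source is
$$\Phi(B)=\tfrac12\ln\frac{\det(\mathrm{Id}+B)}{\det(\mathrm{Id}+\Sigma B)}=\tfrac12\ln\det(\mathrm{Id}+\Xi B_\Sigma\Xi). \tag{3}$$
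Here
$$B_\Sigma=B(\mathrm{Id}+\Sigma B)^{-1}=B^{1/2}(\mathrm{Id}+B^{1/2}\Sigma B^{1/2})^{-1}B^{1/2},$$
which decreases as $\Sigma$ increases.

The gradient of $\Phi$ is $\frac12A(B)$, where
$$A=(\mathrm{Id}+B)^{-1}-A_0,\qquad A_0=\Sigma^{1/2}(\mathrm{Id}+\Sigma^{1/2}B\Sigma^{1/2})^{-1}\Sigma^{1/2}.$$
With $\sigma=\|\Sigma\|$ we have $0\preceq A_0\preceq\sigma(\mathrm{Id}+\sigma B)^{-1}$. The second derivative of $\Phi$ in a direction $X$ is $-\frac12\operatorname{Tr}(X(A+A_0))^2+\frac12\operatorname{Tr}(XA_0)^2$. Therefore
$$(1-\sigma)(\mathrm{Id}+B)^{-2}\preceq A\preceq \mathrm{Id},\qquad \Phi''(B)[X,X]\le-\tfrac12\operatorname{Tr}(XAXA). \tag{4}$$
In particular $\Phi$ is increasing, strictly concave, and $\frac12$-Lipschitz in the trace norm.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\tau=N^{-1}\operatorname{Tr}$. The variable $Z$ is standard normal, with density $\phi$ and tail $Q(t)=\mathbb P(Z>t)$. The letters $c,C$ denote positive constants.

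We shall use Stam's inequality [14] in the following form. A smooth positive density $q$ on $\mathbb R^N$ with finite second moment has differential entropy at least
$$\tfrac N2\ln(2\pi e)-\tfrac12\ln\det\mathcal J,\qquad \mathcal J=\mathbb E_q[\nabla\ln q\,(\nabla\ln q)^t]. \tag{5}$$
Let $y$ be a standard Gaussian vector and $\rho=\nabla_y\ln p(v|y)$. Applying (5) to the law of $y$ given $v$, and averaging, gives Efroimovich's inequality
$$I(y;v)\le\tfrac12\ln\det(\mathrm{Id}+\mathbb E\rho\rho^t). \tag{6}$$

## 3 An upper bound for arbitrary couplings

**Theorem 1.** *For every $N$ and every network with nondecreasing transfer functions and $\sum_i r_i\le K$,*
$$I\le\Phi(B)+\sqrt{2\delta\operatorname{Tr}B}+\delta,\qquad \delta=K\Big[3+\tfrac12\ln\Big(2+\frac{\operatorname{Tr}B}{K}\Big)\Big]. \tag{7}$$

By (2), the error is $O(K\sqrt{L\ln L})$ for large $L$. This is negligible on the natural scale $KL$. No incoherence or randomness of the couplings is assumed.

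For the proof we split off a part of the input. For $0\prec T\preceq\mathrm{Id}$, write $x=y+T^{1/2}z$, with $z$ standard Gaussian and independent of the Gaussian vector $y$. Put
$$s_i=u_i^tTu_i,\qquad z_i=u_i\cdot T^{1/2}z/\sqrt{s_i},\qquad \rho=\nabla_y\ln p(v|y).$$
Let $g(y)$ be the MI between $z$ and $v$ at fixed $y$, and let $G(T)=\mathbb E g(y)$. For each pattern $v$ of positive probability, $p(v|y)$ is smooth and positive, being a Gaussian convolution.

**Lemma 1.** *We have*
$$\mathbb E[\rho^tT\rho\mid y]\le2g(y), \tag{8}$$
$$g(y)\le\sum_i\mathbb E\Big[v_i\Big(\tfrac52+\tfrac12z_i^2+\tfrac12\ln(1+z_i^2)\Big)\Bigm| y\Big], \tag{9}$$
$$G(T)\le\tfrac12\operatorname{Tr}(TB)+\delta. \tag{10}$$

*Proof.* Differentiating the Gaussian convolution gives $T^{1/2}\rho=\mathbb E[z|y,v]$. A law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to the standard Gaussian. Averaging over $v$ gives (8), which is the Gaussian case of [18].

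By conditional independence, $g(y)$ is at most the sum of the informations $I(z_i;v_i)$ at fixed $y$. At fixed $y$, output $i$ fires with a probability $\bar f(z_i)$, where $\bar f$ is nondecreasing. Let $p$ be its mean. Monotonicity implies $\bar f(u)Q(u)\le p$ for all $u$, and hence
$$I(z_i;v_i)=\mathbb E\,\bar f\ln\frac{\bar f}{p}+\mathbb E(1-\bar f)\ln\frac{1-\bar f}{1-p}\le-\mathbb E[\bar f(z_i)\ln Q(z_i)]+p .$$
The bound $Q(u)\ge\phi(u)/(1+|u|)$ gives $-\ln Q(u)\le\frac12u^2+\frac12\ln(4\pi(1+u^2))$. This proves (9).

The standard normal variables $z_i$ and $h_i$ have correlation $\sqrt{s_i}$, so
$$\mathbb E v_iz_i^2=s_i\kappa_i+(1-s_i)r_i.$$
Average (9) and apply Jensen's inequality to the logarithms. This gives (10) with $\sum_i r_i$ in place of $K$, and $\delta$ is increasing in $K$. ∎

*Proof of Theorem 1.* If $\operatorname{Tr}B\le2\delta$, the claim follows from $I\le G(\mathrm{Id})\le\frac12\operatorname{Tr}B+\delta$. Otherwise put $s=(2\delta/\operatorname{Tr}B)^{1/2}<1$.

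Write $\xi_0=\sqrt{1-s}\,\xi_1+\sqrt s\,\xi_2$, with $\xi_1,\xi_2$ independent and standard. Since $\xi_2$ is independent of $(\xi_1,\nu_0)$,
$$I\le I(\xi_1;v)+I(\xi_2;v|\xi_1,\nu_0)=I(\xi_1;v)+G(s\Xi^2)\le I(\xi_1;v)+\tfrac s2\operatorname{Tr}B+\delta. \tag{11}$$

Let $y_1=\sqrt{1-s}\,\Xi\xi_1$. The vector $x-y_1$ is independent of $\xi_1$ and has covariance $s\,\mathrm{Id}+(1-s)\Sigma$. We now choose
$$T=sA(B).$$
By (4) we may write $x=y_1+y_2+T^{1/2}z$, with independent Gaussian terms, where $y_2$ has covariance $\Omega\succeq(1-s)\Sigma$. Use Lemma 1 with $y=y_1+y_2$, and put $F=\mathbb E\rho\rho^t$. Equations (8) and (10) give
$$\tfrac12\operatorname{Tr}A(B)(F-B)\le\delta/s. \tag{12}$$

Let $\rho_1=\nabla_{y_1}\ln p(v|y_1)$ and $F_1=\mathbb E\rho_1\rho_1^t$. Then $\rho_1=\mathbb E[\rho|y_1,v]$, and Gaussian integration by parts gives $\mathbb E[y_2|y_1,v]=\Omega\rho_1$. Thus
$$(\mathrm{Id}+F\Omega)\rho_1=\mathbb E[\rho+Fy_2\mid y_1,v].$$
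The vectors $\rho$ and $y_2$ are uncorrelated, because $\mathbb E[\rho|y_1,y_2]=0$. Taking second moments,
$$(\mathrm{Id}+F\Omega)F_1(\mathrm{Id}+\Omega F)\preceq F+F\Omega F.$$
In the notation of (3), this gives $F_1\preceq F_\Omega\preceq F_{(1-s)\Sigma}$.

Now use (6), the monotonicity and concavity of $\Phi$, and (12):
$$I(\xi_1;v)\le\tfrac12\ln\det\big(\mathrm{Id}+(1-s)\Xi F_1\Xi\big)\le\Phi((1-s)F)\le\Phi(F)\le\Phi(B)+\delta/s .$$
Together with (11) this is (7). ∎

**Remark.** Correlated output noise does not help. Suppose $v_i=\mathbf 1(h_i>t_i)$, where the thresholds have any joint law and are independent of the inputs. Revealing them can only increase the MI. The right side of (7) is concave in $(B,K)$, so (7) still holds after averaging over them.

## 4 The infomax solution

In this section $N\to\infty$ with
$$L\to\infty,\qquad L=o(\sqrt N),\qquad \frac{2KL}{N}\to b\in(0,\infty). \tag{13}$$
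We call $b$ the load. The matrix $\Sigma$ may depend arbitrarily on $N$.

### 4.1 Couplings that attain the bound

Consider deterministic outputs $v_i=\mathbf 1(h_i>t)$ with a common threshold. All the $\kappa_i$ then equal $\kappa=t\phi(t)+Q(t)$. In terms of the overlaps $q_{ij}=u_i\cdot u_j$, define
$$\Delta=\kappa^2t^4\sum_{i\ne j}q_{ij}^4\,e^{2t^2|q_{ij}|}.$$

**Theorem 2.** *(a) For every such network with $t\ge1$ and $\|B\|\le M$,*
$$I\ge\Phi(B)-C_M\big(N/t^2+\sqrt{N\Delta}\big).$$

*(b) Assume (13) and choose $t$ by $Q(t)=K/P$. Let $\mathcal G\succeq0$ satisfy $\tau(\mathcal G)=1$ and $\|\mathcal G\|=O(1)$. Let $u_1,\dots,u_P$ be the directions of independent centred Gaussian vectors of covariance $\mathcal G$. Then, in probability,*
$$I=\Phi(b\,\mathcal G)+o(N). \tag{14}$$

The proof, in Appendix A, uses a linear decoder. The ensemble in (b) is that of [1], with the thresholds set so that all outputs fire equally often. Couplings of covariance $\Gamma$ correspond to $\mathcal G\propto(\mathbf C+\mathbf D)^{1/2}\Gamma(\mathbf C+\mathbf D)^{1/2}$.

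### 4.2 The optimal network

Let $B^*$ maximize $\Phi$ among positive semidefinite matrices of trace $bN$. This is the classical linear problem [6, 7, 8]. By strict concavity and symmetry, $B^*$ is unique and diagonal in an eigenbasis of $\Sigma$. Its eigenvalues $\beta_j\ge0$ are fixed by the Kuhn–Tucker conditions
$$(1+\beta_j)(1+\sigma_j\beta_j)=\max\Big\{1,\frac{1-\sigma_j}{\mu}\Big\},\qquad \frac1N\sum_j\beta_j=b, \tag{15}$$
with a multiplier $\mu\in(0,1)$.

**Theorem 3.** *Under (13), the maximum over all couplings and all nondecreasing transfer functions is*
$$\frac{I^*}{N}=\frac1{2N}\sum_{j=1}^N\ln\frac{1+\beta_j}{1+\sigma_j\beta_j}+o(1). \tag{16}$$
*It is attained, up to $o(1)$, by deterministic units with a common threshold. If moreover $\|\Sigma\|$ stays bounded away from $1$, every sequence of admissible networks with $I=I^*-o(N)$ satisfies*
$$\|B-B^*\|_1=o(N). \tag{17}$$

*Proof.* By (2), $\operatorname{Tr}B\le bN+o(N)$. The error in (7) is $O(N\sqrt{\ln L/L})$. Hence $I^*\le\Phi(B^*)+o(N)$.

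For the reverse inequality, fix $M$ and replace by zero each $\beta_j$ that exceeds $M$. This lowers $\Phi$ by at most $bN\ln(1+M)/(2M)$. Restore the trace by adding a multiple of the identity, which does not lower $\Phi$. The resulting matrix is $b\,\mathcal G$ with $\|\mathcal G\|\le1+M/b$, and Theorem 2(b) applies to it. Letting $M\to\infty$ after $N\to\infty$ proves (16).

Equation (17) is proved in Appendix B. ∎

The last statement is the prediction for receptive fields. Their weighted second moment (1) has to follow the linear theory. Clean modes are whitened, and modes with $\sigma_j\ge1-\mu$ receive a vanishing share of the total weight.

## 5 Comparison with the closed formula for random couplings

Take $\Sigma=0$ and $\alpha=P/N$. Let $I_0$ be the information carried by one output, and let $\kappa_0$ be the squared correlation coefficient between an output and its field. For the balanced outputs of [1], $\kappa_0$ is the constant written there as $2k^2/\pi$. After subtraction of the equivocation, the closed formula of [1] reads
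$$i^{an}=\alpha\Big(I_0-\frac{\kappa_0}{2}\Big)+\tfrac12\,\tau\ln(\mathrm{Id}+\kappa_0\alpha\,\mathcal G). \tag{18}$$

In this form it makes sense for any firing rate. For a large threshold $t$ we have $\kappa_0\sim2I_0\sim t^2Q(t)$. Under (13) the first term of (18) therefore vanishes and $\kappa_0\alpha\to b$. What remains is (14). Thus (18), which was proposed for balanced outputs and small $\alpha$, is exact in the sparse regime (13) at every load.

For noiseless inputs, Theorem 3 reduces to
$$I^*/N\to\tfrac12\ln(1+b). \tag{19}$$
Independent outputs with the same spike budget would have entropy $b/2$ per input. No choice of couplings or monotone transfer functions recovers the difference.

With $\mathcal G=\mathrm{Id}$, the decoder of Appendix A reconstructs the whitened source with squared error $1/(1+b)+o(1)$ per input. The joint output entropy (19) equals Shannon's rate–distortion function at that error. So these fixed threshold units, read linearly, form an asymptotically optimal quantizer at every rate. The corresponding fact for a single threshold at vanishing rate is due to Marco and Neuhoff [21]. Sequential encoders based on extreme values reach the same curve [22].

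## 6 Large populations and the phase transition

Equation (19) suggests that a fixed spike budget can carry more and more information as the population grows. This is false. When $L$ is of order $\sqrt N$, the small fluctuations of $|x|$ change the number of spikes by a factor of order one. For larger $L$, most of the budget is spent on atypical inputs. The next theorem quantifies this effect and shows that no design avoids it.

We allow $P=\infty$, meaning that any finite number of outputs may be used. In that case $L=\infty$.

**Theorem 4.** *Suppose that there is no input noise. Let $N\to\infty$ with $\ln N\le K=o(N)$ and $L\to\infty$. Then the maximum over all couplings and all nondecreasing transfer functions is*
$$I^*=(1+o(1))\max_{0<\ell\le L}\ \frac N2\,\mathbb E\ln\Big(1+\frac{2K\ell}{N}\,e^{\sqrt{2/N}\,\ell Z-\ell^2/N}\Big). \tag{20}$$

The upper bound is proved in Appendix D and the lower bound in Appendix E. The lower bound uses $\lfloor Ke^{\ell}\rfloor$ isotropic random units with a common threshold, where $\ell$ is the maximizer.

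To analyse (20), set $\gamma=K\sqrt{2/N}$ and $a=\ell\sqrt{2/N}$. The quantity to be maximized is $\frac N2\Psi(a)$, where
$$\Psi(a)=\mathbb E\ln(1+S_a(Z)),\qquad S_a(z)=\gamma a\,e^{az-a^2/2}.$$

**Lemma 2.** *For each $\gamma>0$, the function $\Psi$ has a unique critical point $a_c=a_c(\gamma)$ in $(0,\infty)$. It is the global maximum, $a_c>1$, and $\Psi''(a_c)<0$. As $\gamma\to0$, $\Psi(a_c)\sim\gamma\sqrt{2\ln(1/\gamma)}$.*

This is proved in Appendix C. Multiplying $\gamma$ by a factor $\theta\ge1$ multiplies $\Psi(a)$ by a factor between $1$ and $\theta$. We may therefore pass to the limit in (20), and obtain the following.

**Corollary.** *Suppose that there is no input noise.*

*(i) If $K\sqrt{2/N}\to\gamma\in(0,\infty)$ and $\sqrt{2/N}\,\ln P\to\lambda\in(0,\infty]$, then*
$$\frac{I^*}{N}\to\tfrac12\Psi\big(\min\{\lambda,a_c(\gamma)\}\big). \tag{21}$$
*The limit increases strictly for $\lambda<a_c$ and is constant for $\lambda\ge a_c$. At $\lambda=a_c$ its first derivative is continuous and its second derivative jumps.*

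*(ii) If $P=\infty$ and $\ln N\le K=o(\sqrt N)$, then*
$$\frac{I^*}{K}\sim\sqrt{N\ln(\sqrt N/K)} .$$

Part (i) is a second-order phase transition. Below it the limiting resource is the number of neurons, and above it the number of spikes.

Part (ii) gives the largest possible information per spike in its range of $K$. Since $I^*$ increases with $K$, it also implies that $I^*=o(N)$ whenever $K=o(\sqrt N)$, however large the population. By (i), a budget of order $\sqrt N$ suffices for an extensive information.

## 7 Conclusions

We have solved the infomax problem, to leading order, for a sparse layer of monotone binary neurons with Gaussian inputs. In the regime (13), the spike budget acts as an output power $2K\ln(P/K)$ in a linear channel. When the input noise fractions stay away from one, the linear water-filling spectrum is necessary for optimality. For noiseless inputs and populations of size $e^{\Theta(\sqrt N)}$, the linear formula is replaced by (20), and the information saturates through a phase transition.

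The results are asymptotic, and the relative error in (7) decays slowly, as $\sqrt{\ln L/L}$. They do not determine the optimum for balanced outputs at fixed $P/N$. The transition found here belongs to the optimized sparse channel and is different from the one conjectured in [1]. The extension of Theorem 4 to noisy inputs remains open.

---

# Appendices

## A Derivation of Theorem 2

**Part (a).** Put $r=Q(t)$ and
$$m=\frac{\kappa}{\phi(t)}\sum_i(v_i-r)u_i .$$
Since $\mathbb E[xv_i]=\phi(t)u_i$, we have $\mathbb E[xm^t]=B$ and $\mathbb E[\xi_0m^t]=\Xi B$.

Differentiating a bivariate normal probability with respect to the correlation gives $\operatorname{Cov}(v_i,v_j)=\phi(t)^2\,\psi(q_{ij})$, where
$$\psi(q)=\int_0^q\frac{e^{t^2u/(1+u)}}{\sqrt{1-u^2}}\,du .$$
For $t\ge1$ we have $|\psi(q)-q|\le Ct^2q^2e^{t^2|q|}$. For $|q|\le\frac12$ this follows by comparing the integrand with $1$. For $|q|>\frac12$ it follows from $|\psi(q)|\le\frac\pi2e^{t^2|q|}$.

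As $B^2=\kappa^2\sum_{i,j}q_{ij}u_iu_j^t$, we obtain $\mathbb E[mm^t]=B+B^2+\mathcal E$, with
$$\mathcal E=\Big(\frac{\kappa r(1-r)}{\phi(t)^2}-\kappa-1\Big)B+\kappa^2\sum_{i\ne j}(\psi(q_{ij})-q_{ij})\,u_iu_j^t .$$
The first bracket is $O(t^{-2})$. For any matrix $O$ with $\|O\|\le1$,
$$\kappa^2\sum_{i,j}(u_j^tOu_i)^2=\operatorname{Tr}(OBO^tB)\le M^2N .$$
The Cauchy–Schwarz inequality and the duality of the trace and operator norms then give
$$\|\mathcal E\|_1\le CM\big(N/t^2+\sqrt{N\Delta}\big).$$

Estimate $\xi_0$ by $\Xi(\mathrm{Id}+B)^{-1}m$. The error covariance is $V+\mathcal E'$, where
$$V=\mathrm{Id}-\Xi B(\mathrm{Id}+B)^{-1}\Xi\succeq\frac{\mathrm{Id}}{1+M},\qquad\|\mathcal E'\|_1\le\|\mathcal E\|_1 .$$
Also $\det V=\det(\mathrm{Id}+\Sigma B)/\det(\mathrm{Id}+B)$. The Gaussian law maximizes entropy at given covariance, so
$$I\ge-\tfrac12\ln\det(V+\mathcal E')\ge\Phi(B)-\tfrac12(1+M)\|\mathcal E\|_1 .$$

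**Part (b).** Under (13) we have $t^2\sim2L$, $\kappa P/N\to b$, $P/N\to\infty$ and $\ln P=o(N)$. Write $u_i=\mathcal G^{1/2}\eta_i/|\mathcal G^{1/2}\eta_i|$, with $\eta_i$ standard Gaussian.

By Bernstein's inequality, with probability tending to one, $\eta_i^t\mathcal G\eta_i=N(1+o(1))$ for all $i$. Since $P/N\to\infty$, we also have $\|P^{-1}\sum_i\eta_i\eta_i^t-\mathrm{Id}\|\to0$ in probability [23]. Hence $\|B-b\,\mathcal G\|\to0$ in probability.

For $i\neq j$ let $X_{ij}=\eta_i^t\mathcal G\eta_j/\sqrt N$. Then
$$\mathbb E e^{\pm X_{ij}}=\det(\mathrm{Id}-\mathcal G^2/N)^{-1/2}=O(1).$$
On the event that all $\eta_i^t\mathcal G\eta_i\ge N/2$, we have $|q_{ij}|\le2|X_{ij}|/\sqrt N$. Since $t^2=o(\sqrt N)$, the expectation of $\Delta$ on this event is
$$O\big((\kappa P)^2t^4/N^2\big)=O(t^4)=o(N).$$
Part (a), Theorem 1 and the Lipschitz property of $\Phi$ give (14). ∎

## B The spectrum of an optimal network

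Assume $\|\Sigma\|\le\sigma<1$, with $\sigma$ fixed. Some $\beta_j$ is at most $b$, so (15) gives $\mu\ge(1-\sigma)/(1+b)^2$. Consequently $\|B^*\|\le1/\mu=O(1)$. Conditions (15) also say that
$$A(B^*)\preceq\mu\,\mathrm{Id},\qquad \operatorname{Tr}A(B^*)B^*=\mu bN .$$

Take admissible networks with $I=I^*-o(N)$, and put $X=B-B^*$. By (2), $\operatorname{Tr}A(B^*)X\le o(N)$. By (7) and (16), $\Phi(B)\ge\Phi(B^*)-o(N)$. Taylor's formula and (4) then provide a matrix $B'$ on the segment from $B^*$ to $B$ such that
$$\operatorname{Tr}\big(XA(B')XA(B')\big)=o(N).$$

Fix $M$, and let $\Pi$ be the spectral projector of $B'$ on $[0,M]$. By (4), $A(B')\succeq(1-\sigma)(1+M)^{-2}\Pi$. Therefore
$$\|\Pi X\Pi\|_1\le\sqrt N\,\|\Pi X\Pi\|_2=o(N).$$

The projector $\Pi^\perp=\mathrm{Id}-\Pi$ has rank at most $\operatorname{Tr}B'/M=O(N/M)$. Thus $\operatorname{Tr}\Pi^\perp B^*=O(N/M)$, and
$$\operatorname{Tr}\Pi^\perp B=\operatorname{Tr}B-\operatorname{Tr}\Pi B\le O(N/M)+o(N).$$
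For any $Y\succeq0$, the Cauchy–Schwarz inequality gives
$$\|Y-\Pi Y\Pi\|_1\le2\big(\operatorname{Tr}Y\cdot\operatorname{Tr}\Pi^\perp Y\big)^{1/2}.$$
Applying this to $B$ and $B^*$, we find $\limsup\|X\|_1/N=O(M^{-1/2})$. Letting $M\to\infty$ proves (17). ∎

## C The function $\Psi$

### C.1 Proof of Lemma 2

Fix $a>0$ and define
$$w(z)=\frac1{1+S_a(z)},\qquad \bar w(d)=\mathbb E\,w(Z+d),\qquad \mathcal D(d)=\mathbb E[S_d(Z)w(Z)]=\gamma d\,\bar w(d).$$
The function $w$ is decreasing and log-concave. So is its Gaussian convolution $\bar w$, by Prékopa's theorem. Hence $(\ln\mathcal D)''(d)\le-1/d^2$.

Concavity of the logarithm gives
$$\Psi(d)\le\Psi(a)+\mathcal D(d)-\mathcal D(a),$$
with equality at $d=a$. Thus $\Psi'(a)=\mathcal D'(a)$ and $\Psi''(a)\le\mathcal D''(a)$. If $\Psi'(a)=0$, then $a$ is the strict global maximum of $\mathcal D$, hence of $\Psi$, and $\Psi''(a)<0$. So there is at most one critical point.

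For $0<\theta<1$, the inequality $\ln(1+u)\le u^\theta/\theta$ gives
$$\Psi(a)\le\theta^{-1}(\gamma a)^\theta e^{-\theta(1-\theta)a^2/2}. \tag{22}$$
Hence $\Psi$ tends to zero at $0$ and at $\infty$, and a critical point exists. Since $w'=-aw(1-w)$,
$$\Psi'(a)=\gamma\,\mathbb E\big[\big(w-a^2w(1-w)\big)(Z+a)\big].$$
This is positive for $a\le1$, so $a_c>1$.

For the last statement, put
$$\varphi(u)=\frac{\ln(1+u)}{u}=\int_0^1\frac{d\theta}{1+\theta u}.$$
A Gaussian shift gives
$$\Psi(a)=\gamma a\,\mathbb E\,\varphi(S_a(Z+a))\le\gamma a. \tag{23}$$
Let $\gamma\to0$, put $a_0=\sqrt{2\ln(1/\gamma)}$, and fix $\theta\in(0,1)$.

- At $a=\theta a_0$ we have $S_a(Z+a)\to0$ in probability, so $\Psi(a)\sim\gamma\theta a_0$.
- For $a\le a_0/\theta$, (23) gives $\Psi(a)\le\gamma a_0/\theta$.
- For $a>a_0/\theta$, (22) gives $\Psi(a)\le\theta^{-1}\gamma a^\theta e^{-\theta(1-\theta)^2a^2/2}=O(\gamma)$.

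Letting $\theta\to1$ completes the proof. ∎

We record three consequences for $a\le a_c$. In this range $\mathcal D'(a)\ge0$, and log-concavity gives
$$d\,\bar w(d)\le a\,\bar w(a)\quad\text{for }0\le d\le a,\ \text{ and for all }d\ge0\text{ if }a=a_c. \tag{24}$$
It also gives $(\ln\bar w)'\ge-1/a$ on $[0,a]$. Together with $1-w\le-\ln w$, this yields
$$\bar w(0)\le e\,\bar w(a),\qquad \gamma a\,\bar w(a)=\mathbb E[1-w(Z)]\le\Psi(a). \tag{25}$$

### C.2 Orders of magnitude

From now on we assume the hypotheses of Theorem 4. Let
$$\ell=\min\{L,\ a_c\sqrt{N/2}\},\qquad a=\ell\sqrt{2/N},\qquad \mathcal I=\tfrac N2\Psi(a).$$
Thus $\mathcal I$ is the maximum in (20), and $\ell\to\infty$.

For $d\le1$ we have $S_d(Z)\ge\gamma d$ on the event $Z\ge\frac12$. Since $\Psi$ increases up to $a_c$,
$$\mathcal I\ge cN\ln(1+\gamma\min\{a,1\}). \tag{26}$$
In the same way $\Psi(a_c)\ge\Psi(1)\ge cN^{-1/2}$. Comparison with (22) at $\theta=\frac12$ gives $a_c=O(\sqrt{\ln N})$.

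Put $\ell_*=C_*\sqrt{N\ln N}$, where the constant $C_*$ is large enough for $\ell\le\ell_*$ and for Section D.1. Define
$$\bar\ell=\begin{cases}\ell&\text{if }\ell=L,\\ \ell_*&\text{if }\ell<L,\end{cases}\qquad \Lambda=1+\bar\ell^{\,2}/N .$$
We claim that
$$\ell=o(\mathcal I),\qquad K\Lambda=o(\mathcal I),\qquad \bar\ell\le\Lambda\ell . \tag{27}$$

If $a\le1$, then $\ell=L$, $\Lambda\le2$ and $\mathcal I\ge c\min\{K\ell,N\}$, which gives (27).

If $a>1$, then $\Lambda=O(\ln N)$ and $\mathcal I\ge cN\ln(1+K/\sqrt N)$. This dominates $\sqrt{N\ln N}$ because $K\ge\ln N$. It dominates $K\ln N$ because $K=o(N)$ and $K/\ln(1+K/\sqrt N)$ increases with $K$. Finally $\bar\ell/\ell\le\sqrt2\,\bar\ell/\sqrt N\le\Lambda$.

We shall also use the mean central limit theorem [24]. For $n\in\{N-1,N\}$ and any Lipschitz function $\psi$,
$$\Big|\mathbb E\,\psi\Big(\frac{\chi_n^2-N}{\sqrt{2N}}\Big)-\mathbb E\,\psi(Z)\Big|\le\frac{C\operatorname{Lip}(\psi)}{\sqrt N}. \tag{28}$$

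## D The upper bound in Theorem 4

A nondecreasing $f_i$ agrees almost everywhere with the distribution function of a random threshold $t_i\in[-\infty,\infty]$. We may thus write $v_i=\mathbf 1(h_i>t_i)$, with independent thresholds. Revealing them gives $I\le\langle H(v)\rangle$. Here $H$ is the entropy at fixed thresholds, and the brackets average over thresholds.

Outputs with an infinite threshold are constant and are discarded. In this appendix we put
$$r_i=Q(t_i),\qquad \ell_i=\tfrac12(t_i)_+^2,\qquad a_i=\ell_i\sqrt{2/N},\qquad K'=\sum_ir_i .$$
Then $\langle K'\rangle\le K$ and $\langle K'^2\rangle\le K^2+K$. By subadditivity of entropy, we can treat the outputs with $\ell_i>\ell_*$ separately from the others.

### D.1 Very high thresholds

For $j\ge0$ let $d_j=2^j\ell_*$, and consider the group of outputs with $d_j<\ell_i\le2d_j$. Each has $r_i\ge e^{-3d_j}$, so the group has at most $P_j=K'e^{3d_j}$ members.

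Given that a specified member fires, $|x|^2$ is at least $2d_j$ plus a $\chi^2_{N-1}$ variable. The probability $p_j$ that some member fires therefore satisfies
$$p_j\le\mathbb P(\chi_N^2>N+d_j)+K'\,\mathbb P(\chi^2_{N-1}\le N-d_j).$$
By Bernstein's inequality, each of these two probabilities is at most $\exp(-c\min\{d_j^2/N,d_j\})$. For $C_*$ and $N$ large, this is at most $\epsilon_j=N^{-10\cdot2^j}$.

The hyperplanes of the group cut $\mathbb R^N$ into at most $(1+P_j)^N$ cells. Condition on whether some member fires. The entropy of the group is then seen to be at most
$$2\sqrt{p_j}+p_jN\ln(1+P_j)\le2\sqrt{(1+K')\epsilon_j}+N\epsilon_j(1+K')(K'+3d_j).$$
After averaging over thresholds, the sum over $j$ is $o(1)$.

### D.2 The remaining outputs

Henceforth $v$ and all sums contain only outputs with $\ell_i\le\ell_*$. We first show that
$$\Big\langle\sum_ir_i\ell_i^k\Big\rangle\le CK\bar\ell^{\,k}\quad(k=0,1,2),\qquad\Big\langle\sum_ir_i\ell_i\bar w(a_i)\Big\rangle\le K(\ell+1)\bar w(a). \tag{29}$$
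If $\ell<L$, then $a=a_c$, and (29) follows from $\ell_i\le\ell_*$ and (24).

If $\ell=L$, then $r_i\le e^{-\ell_i}$ implies
$$\sum_i r_i(\ell_i-\ell)_+^k\le Pe^{-\ell}=K\qquad(k=1,2).$$
Also $\ell_i\bar w(a_i)\le\max\{\ell,\ell_i\}\,\bar w(a)$, by (24) and the monotonicity of $\bar w$. This proves (29).

By (27), we can choose $\omega\to\infty$ so slowly that $s=\omega/\ell\to0$ and $\omega K\Lambda=o(\mathcal I)$. Write $x=\sqrt{1-s}\,y+\sqrt s\,z$, with $y,z$ independent and standard. We use Lemma 1 with $T=s\,\mathrm{Id}$, rescaling its variable $y$ to be standard. For $\rho=\nabla_y\ln p(v|y)$ we then have
$$\mathbb E[|\rho|^2\mid y]\le2g(y)/s,\qquad H(v)=I(y;v)+\mathbb E g(y).$$

The moments of a truncated Gaussian give
$$\mathbb E v_iz_i^2\le r_i(2s\ell_i+2),\qquad \mathbb E v_iz_i^4\le Cr_i(1+s\ell_i)^2. \tag{30}$$
By (9), (29) and (27), $\langle\mathbb Eg\rangle\le CKs\bar\ell\le C\omega K\Lambda=o(\mathcal I)$. It remains to bound $I(y;v)$.

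**A weighted form of (6).** Give the decoder a noisy measurement of the input norm,
$$W=\frac{|y|^2-N}{\sqrt{2N}}+\frac{\zeta}{\sqrt\ell},$$
where $\zeta$ is an independent standard normal variable. Then
$$\nabla_y\ln p(y|v,W)=\rho-\big(1-\sqrt{2\ell/N}\,\zeta\big)y .$$
Apply (5) to the law of $y$ given $(v,W)$. Use the inequality $\ln\det\mathcal J\le w\operatorname{Tr}\mathcal J-N-N\ln w$, with $w=w(W)$. Since $\mathbb E[\rho|y,\zeta]=0$, we get
$$I(y;v)\le I(y;v,W)\le\frac1s\mathbb E[wg]+\frac12\mathbb E\Big[w\big(1-\sqrt{2\ell/N}\,\zeta\big)^2|y|^2\Big]-\frac N2\mathbb E[1+\ln w].$$

Expand the square in the middle expectation.

- Since $w$ decreases with $|y|$, we have $\mathbb E[w|y|^2]\le N\,\mathbb Ew$.
- Integration by parts in $\zeta$, with $|w'|\le a/4$, bounds the cross term by $\ell$.
- The last term is at most $2\ell$.

Hence
$$I(y;v)\le\frac N2\mathbb E\big[(w-1-\ln w)(W)\big]+\frac1s\mathbb E[w(W)g(y)]+\frac32\ell . \tag{31}$$

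**The first term of (31).** Both $w$ and $w-1-\ln w$ have first and second derivatives bounded by $a$ and $a^2$. Consider either function, with any shift of its argument. By (28) and Taylor's formula, replacing $W$ by $Z$ changes its expectation by
$$O(a/\sqrt N+a^2/\ell)=O(\ell/N).$$
The same holds if $|y|^2$ is replaced by a $\chi^2_{N-1}$ variable. By (25), the first term of (31) is therefore
$$\mathcal I-K\ell\,\bar w(a)+O(\ell). \tag{32}$$

**The second term of (31).** Let $y_i=u_i\cdot y$. When output $i$ fires, $y_i^2+z_i^2\ge h_i^2\ge2\ell_i$. Moreover $|y|^2-y_i^2$ is a $\chi^2_{N-1}$ variable independent of $(y_i,z_i)$. On the event $v_i=1$, it follows that
$$\mathbb E[w(W)\mid y_i,z_i]\le\bar w\Big(\frac{y_i^2}{\sqrt{2N}}\Big)+\frac{C\ell}{N}\le\bar w(a_i)+\frac{C\ell}{N}(1+z_i^2).$$
This is the step that makes the norm fluctuations unavoidable, since it does not depend on the direction $u_i$.

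Fix $\epsilon>0$. The bracket in (9) is at most $\frac{1+\epsilon}2z_i^2+C_\epsilon$. With (30), we obtain
$$\frac1s\mathbb E[wg]\le\sum_ir_i\Big[(1+\epsilon)\ell_i\bar w(a_i)+\frac{C_\epsilon\bar w(0)}{s}+\frac{C_\epsilon\ell}{sN}(1+s\ell_i)^2\Big].$$
By (25) and (29), the average of this expression over thresholds is at most
$$(1+\epsilon)K(\ell+1)\bar w(a)+\frac{C_\epsilon}{\omega}K\ell\,\bar w(a)+C_\epsilon\,\omega K\Lambda . \tag{33}$$

Now add (32) and (33). By (25), $K\ell\,\bar w(a)\le\mathcal I$. Using (27) and Section D.1, we conclude that $I\le(1+\epsilon+o(1))\mathcal I$, uniformly over admissible networks. Since $\epsilon$ is arbitrary, the upper bound follows. ∎

## E The lower bound in Theorem 4

Choose $t$ by $Q(t)=e^{-\ell}$. Take $P'=\lfloor Ke^\ell\rfloor$ outputs $v_i=\mathbf 1(u_i\cdot x>t)$, with the $u_i$ independent and uniform on the unit sphere. Every realization is admissible. We have $P'Q(t)\sim K$ and $2\ell-O(\ln\ell)\le t^2\le2\ell$. It suffices to show that the average MI is at least $(1-o(1))\mathcal I$.

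Put $R=|x|$, $n=\sum_iv_i$ and $m=\sum_iv_iu_i$. Let $q$ be the cosine of the angle between $m$ and $x$, with $q=0$ if $m=0$. Define
$$\Theta=-\frac{N-1}2\ln(1-q_+^2).$$

A coordinate of a uniform unit vector exceeds $u\ge0$ with probability at most $(1-u^2)^{(N-1)/2}$. If $x$ and $v$ were independent, we would therefore have $\mathbb P(\Theta>\theta)\le e^{-\theta}$. The variational formula for relative entropy gives, for each choice of couplings and each $\epsilon\in(0,1)$,
$$I\ge(1-\epsilon)\,\mathbb E\Theta-\ln(1/\epsilon). \tag{34}$$

From now on, expectations include the average over couplings. Given $x$ and the set of active outputs, the active vectors are independent and symmetric about the axis $x$. The component of $m$ along $x$ is at least $nt/R$, and the orthogonal component has mean square at most $n$. By Jensen's inequality,
$$\mathbb E\Theta\ge\frac{N-1}2\,\mathbb E\ln\Big(1+\frac{nt^2}{R^2}\Big).$$

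Given $R$, the number $n$ is binomial with parameters $P'$ and $r(R)=\mathbb P(v_1=1\mid R)$. Let $\tilde{\mathbb E}$ denote expectation given $v_1=1$. By exchangeability of the outputs and convexity of the function $\varphi$ of Appendix C,
$$\mathbb E\ln\Big(1+\frac{nt^2}{R^2}\Big)=P'Q(t)\,\tilde{\mathbb E}\Big[\frac{t^2}{R^2}\varphi\Big(\frac{nt^2}{R^2}\Big)\Big]\ge P'Q(t)\,\tilde{\mathbb E}\Big[\frac{t^2}{R^2}\varphi\Big(\frac{(1+P'r(R))\,t^2}{R^2}\Big)\Big]. \tag{35}$$

Put $U=(R^2-N)/\sqrt{2N}$ and $a'=t^2/\sqrt{2N}$. Then $0\le a-a'=O(\ln N/\sqrt N)$.

Given $v_1=1$, we have $R^2=h^2+\chi^2_{N-1}$, where $h$ is an independent normal variable conditioned to exceed $t$. The excess $h^2-t^2$ has mean at most $2$ and a uniformly exponential tail. Since $a=O(\sqrt{\ln N})$, the event $|U|\le N^{1/10}$ has conditional probability $1-O(1/N)$.

On this event $R^2\sim N$. A coordinate of a uniform unit vector has density $c_N(1-u^2)^{(N-3)/2}$, with $c_N\sim\sqrt{N/2\pi}$. Uniformly on the event, it follows that
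$$r(R)\le\frac{c_NR}{t(N-1)}\Big(1-\frac{t^2}{R^2}\Big)^{(N-1)/2}\le(1+o(1))\,Q(t)\,e^{a'U-a'^2/2}.$$
For the second inequality we used $\ln(1-u)\le-u-u^2/2$ and $R^2=N(1+\sqrt{2/N}\,U)$. Replacing $a'$ by $a$ changes the exponent by $o(1)$.

The argument of $\varphi$ in (35) is thus at most $(1+o(1))S_a(U)+o(1)$. By the integral representation of $\varphi$, its value is at least $(1-o(1))\varphi(S_a(U))$. Therefore
$$\mathbb E\Theta\ge(1-o(1))\,K\ell\,\big[\tilde{\mathbb E}\,\varphi(S_a(U))-O(1/N)\big].$$

The function $\varphi\circ S_a$ is decreasing and $a$-Lipschitz. By (28) and $a'\le a$,
$$\tilde{\mathbb E}\,\varphi(S_a(U))\ge\mathbb E\,\varphi(S_a(Z+a'))-\frac{Ca}{\sqrt N}\ge\mathbb E\,\varphi(S_a(Z+a))-\frac{C\ell}{N}.$$
By (23), $K\ell\,\mathbb E\varphi(S_a(Z+a))=\mathcal I$. Hence
$$\mathbb E\Theta\ge(1-o(1))\mathcal I-O(K\Lambda)=(1-o(1))\mathcal I .$$
Since $\mathcal I\to\infty$ and $\epsilon$ is arbitrary, (34) completes the proof of Theorem 4. ∎
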